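# The Computational Price of Bounded Regret in Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much regret is lost by requiring a structured bandit algorithm to run in polynomial time. The problem is given as an explicit table of means. If the minimax regret at horizon $n$ is at most $R\ge 1$, then a polynomial-time algorithm achieves $\tilde O(R+(nR)^{1/3})$, whatever the number of arms. Under a standard assumption on the hardness of finding cliques, this exponent is optimal throughout the range $R\le\sqrt n$. In particular, on problems where some policy loses only $O(\log n)$ over an infinite horizon, no efficient algorithm can guarantee regret $n^{1/3-\varepsilon}$ over the first $n$ rounds.

## 1 Introduction

In a structured bandit the mean of each arm is a known function of an unknown parameter, so samples from one arm carry information about the others. Lattimore and Munos [15] showed that this can keep the regret finite. Their bound grows with the number of arms, and they left open how to handle large action spaces and how to prove lower bounds for general structures. Behind both problems lies one question: given the structure, can we find a policy that exploits it about as well as possible?

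An example shows the difficulty. Suppose an experiment has a side effect that costs $1/B$ per round under some of the parameters. Noticing the side effect takes about $B^2$ rounds, by which time $B$ has been lost. A better policy first excludes those parameters with other experiments, which may have side effects of their own. Small regret then depends on finding a safe order in which to explore.

Our main contribution is a tight answer for finite parameter sets. If the minimax regret is of order $n^\rho$, then the best exponent that a polynomial-time algorithm can guarantee is

$$\max\Big\{\rho,\ \frac{1+\rho}{3}\Big\}.$$

| Minimax regret | $\log n$ | $n^{1/4}$ | $n^{1/2}$ | $n^{2/3}$ |
|---|---|---|---|---|
| Best in polynomial time | $n^{1/3}$ | $n^{5/12}$ | $n^{1/2}$ | $n^{2/3}$ |

The upper bound is unconditional and does not depend on the number of arms. The lower bound assumes that $k$-Clique has no randomised fixed-parameter algorithm. It holds even when the optimal mean is known, as in Bubeck et al. [4], and the finite-regret condition of [15] is satisfied at every parameter. It also implies that every efficiently computable general lower bound on the regret is sometimes loose by a factor $n^{1/3-\varepsilon}$.

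The asymptotic theory of structured bandits is due to Agrawal et al. [1] and Graves and Lai [12], with algorithms and finite-time refinements in [8, 13, 17]. Its leading coefficient is zero on all our hard instances. The closest general theory of minimax regret uses the decision-estimation coefficient of Foster et al. [10], sharpened in [9, 5]. Its matching regret bounds apply when the regret is at least about $\sqrt n$. Our algorithm is a self-tuning version of the one in [10], and the new part of the upper bound is a comparison with the optimal policy that remains informative below $\sqrt n$.

Brukhim et al. [3] proved computational hardness for a reward class that is exponentially large and described implicitly. Here the algorithm may read the entire table, so estimation, posterior sampling and optimism are all easy. We know of no earlier tight trade-off between computation and regret in this setting. The combinatorial tools that we borrow are credited in Section 6.

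## 2 Notation

**General.** Logarithms are natural and $[K]=\{1,\dots,K\}$. The notation $\tilde O$ hides powers of $\log(mn)$, where $m$ is the number of parameters and $n\ge2$ is the horizon.

**Bandits.** A structured bandit is a table of rational means $\mu_i(\theta)\in[0,1]$, indexed by arms $i\in[K]$ and parameters $\theta\in\Theta$, with $|\Theta|=m$. Let $\mu^*(\theta)=\max_i\mu_i(\theta)$ and $\Delta_i(\theta)=\mu^*(\theta)-\mu_i(\theta)$. In round $t$ the learner chooses $I_t$ and observes $X_t=\mu_{I_t}(\theta^*)+\xi_t$. Given the past and $I_t$, the noise satisfies $\mathbb E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all $\lambda$. The regret and minimax regret are

$$R_n=\sum_{t=1}^n\Delta_{I_t}(\theta^*),\qquad R_n^*=\inf_{\text{policies}}\ \max_{\theta\in\Theta}\ \mathbb E_\theta R_n .$$

In the definition of $R_n^*$, and in all lower bounds, the noise is standard Gaussian.

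**Computation.** An *efficient algorithm* receives the table and $n$, and runs in time polynomial in $n$ and the size of the table. It may randomise and may read polynomially many digits of each reward.

The *clique assumption* states that no randomised algorithm decides whether an $N$-vertex graph has a $k$-clique, with error at most $1/3$, in time $F(k)N^{O(1)}$ for a computable $F$. This is the randomised form of $\mathrm{FPT}\ne\mathrm W[1]$. It follows from the randomised exponential time hypothesis [6].

## 3 An Efficient Algorithm

The algorithm puts a price $\gamma$ on information. For nonempty $V\subseteq\Theta$ and $f\in\mathbb R^K$, define

$$\delta(V,f,\gamma)=\min_{P}\ \max_{\theta\in V}\ \sum_{i=1}^K P_i\Big(\Delta_i(\theta)-\gamma\big(\mu_i(\theta)-f_i\big)^2\Big),\tag{1}$$

where $P$ ranges over distributions on the arms. This linear program is the squared-loss decision-estimation coefficient of [10].

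**Algorithm 1.** Set $\beta=9\log(mn)$ and $\gamma=1$. In round $t=1,\dots,n$:

1. Form the distribution $w_t(\theta)\propto\exp\big(-\frac14\sum_{s<t}(X_s-\mu_{I_s}(\theta))^2\big)$ and the estimates $f_{t,i}=\sum_\theta w_t(\theta)\mu_i(\theta)$.
2. Let $V_t=\{\theta:\sum_{s<t}e_s(\theta)\le\beta\}$, where $e_s(\theta)=\sum_iP_{s,i}(\mu_i(\theta)-f_{s,i})^2$. If $V_t$ is empty, let $P_t$ be uniform and go to step 5.
3. While $\sum_{s<t}\delta_s+\max\{0,\delta(V_t,f_t,\gamma)\}>\gamma\beta$, double $\gamma$.
4. Set $\gamma_t=\gamma$ and $\delta_t=\max\{0,\delta(V_t,f_t,\gamma_t)\}$. Let $P_t$ attain the minimum in (1).
5. Choose $I_t\sim P_t$.

**Remark 1.** Since $\delta\le1$, there are $O(\log n)$ doublings, so the algorithm solves $n+O(\log n)$ linear programs of polynomial size. We analyse it in exact arithmetic. Rounding $f_t$ to accuracy $1/n$ changes $\sum_te_t(\theta)$ by at most 2, which is absorbed by adding 2 to $\beta$.

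## 4 Theorems

The first theorem compares Algorithm 1 with the best policy for the given structure. The algorithm does not need to know $R_n^*$.

**Theorem 2.** *There is a universal constant $C$ such that for every structured bandit, with $R=R_n^*+1$, Algorithm 1 satisfies*

$$\max_{\theta\in\Theta}\mathbb E_\theta R_n\le C\Big(R\log(n)\log(mn)+\big(nR\log^2(mn)\big)^{1/3}\Big).$$

If $R\ge\sqrt n$, then $(nR)^{1/3}\le R$, so the algorithm is minimax optimal up to logarithmic factors. The second theorem is used to show that the cube root is necessary in the remaining range.

**Theorem 3.** *Fix $\rho\in[0,1/2)$ and $\varepsilon>0$. There is a deterministic reduction, running in time $F(k)N^{O(1)}$, that maps an $N$-vertex graph $G$ and an integer $k\ge2$ to a structured bandit and a horizon $n\ge N^{1/k}$. The bandit has $m\le n^2$, $K\le n^{3k}$ and $\mu^*\equiv1$, and the following hold.*

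1. *If $G$ has a $k$-clique, then some policy satisfies $\mathbb E_\theta R_{n'}\le650\,n^\rho\log n$ for all $\theta$ and all horizons $n'$.*
2. *If $G$ has no $k$-clique, then every policy satisfies $\frac1m\sum_\theta\mathbb E_\theta R_n\ge n^{(1+\rho)/3-\varepsilon}$.*

**Corollary 4.** *Under the clique assumption:*

1. *Let $\rho\in[0,1/2)$. On the class of problems with $R_n^*\le650\,n^\rho\log n$, an efficient algorithm can guarantee regret $\tilde O(n^\alpha)$ if and only if $\alpha\ge(1+\rho)/3$.*
2. *For no $\varepsilon\in(0,1/3)$ is there a quantity $\Phi$, computable in time polynomial in $n$ and the size of the table, that always satisfies $R_n^*/n^{1/3-\varepsilon}\le\Phi\le R_n^*$.*

Part 2 of Theorem 3 bounds an average over $\theta$. The hardness statements therefore also hold for the Bayesian regret under the uniform prior.

The exponent can be understood as follows. Suppose every arm charges at least $\gamma$ in regret per unit of information. By spending about $R$ at this price, a policy can exclude only a fraction $R/\gamma$ of the parameters. Removing that fraction lowers the cost of an uninformative arm by about $R/\gamma^2$ per round at most. An algorithm that overlooks this saving loses $nR/\gamma^2$ in total, and it also pays about $\gamma$ for information. The two terms balance at $\gamma=(nR)^{1/3}$.

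## 5 Proof of Theorem 2

We begin with a standard estimate for exponential weights.

**Lemma 5.** $\mathbb P\{\theta^*\notin V_{n+1}\}\le1/n$.

*Proof.* Let $Z_t=1/w_t(\theta^*)=\sum_\theta w_t(\theta)/w_t(\theta^*)$. In round $t$ the term for $\theta$ is multiplied by $\exp(h\xi_t/2-h^2/4)$, where $h=\mu_{I_t}(\theta)-\mu_{I_t}(\theta^*)\in[-1,1]$. Given the past and $I_t$, this factor has mean at most $e^{-h^2/8}\le1-h^2/9$. Jensen's inequality gives

$$\mathbb E[Z_{t+1}\mid\text{past}]\le Z_t\big(1-e_t(\theta^*)/9\big)\le Z_t\exp\big(-e_t(\theta^*)/9\big).$$

Since $Z_1=m$ and $Z_{n+1}\ge1$, we obtain $\mathbb E\exp(\sum_{t\le n}e_t(\theta^*)/9)\le m$. Markov's inequality completes the proof. ∎

The next lemma is the source of the cube root. As in [10, 9], we run a good policy on a reference bandit that need not belong to the class.

**Lemma 6.** *Suppose $|\mu^*(\theta)-\mu^*(\theta')|\le\eta$ for all $\theta,\theta'\in V$, and let $\gamma\ge720R$. Then for every $f$,*

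$$\delta(V,f,\gamma)\le\bar\delta:=\frac{10R}{n}+\frac{720R}{\gamma}\Big(\eta+\frac1\gamma\Big).$$

*Proof.* Suppose not. By the minimax theorem there is a distribution $w$ on $V$ under which every arm has average objective larger than $\bar\delta$ in (1). Write

$$\bar\mu_i=\sum_\theta w(\theta)\mu_i(\theta),\qquad c_i=\sum_\theta w(\theta)\Delta_i(\theta),\qquad v_i=\sum_\theta w(\theta)(\mu_i(\theta)-\bar\mu_i)^2 .$$

The mean minimises squared error, so

$$c_i>\bar\delta+\gamma v_i\quad\text{for all }i.\tag{2}$$

Take a policy with regret at most $R$ at every parameter, and run it on the Gaussian bandit with means $\bar\mu$. Let $T$ be the first time that $\sum_{t\le T}c_{I_t}\ge10R$. By (2), $T\le n$ and $\sum_{t<T}v_{I_t}\le10R/\gamma$.

Put $h_t(\theta)=\mu_{I_t}(\theta)-\bar\mu_{I_t}$. The likelihood ratio of $\theta$ against this reference is

$$L_t(\theta)=\exp\sum_{s\le t}\big(h_s(\theta)\xi_s-h_s(\theta)^2/2\big).$$

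Let $D$ be the set of $\theta\in V$ with $L_t(\theta)<1/2$ for some $t<T$. If $\theta\in D$, then either $\sum_{t<T}h_t^2>0.6$ or $\max_{t<T}|\sum_{s\le t}h_s\xi_s|>0.39$. The event $\{t<T\}$ is determined before $\xi_t$ is drawn, so the variables $h_t\xi_t\mathbf 1\{t<T\}$ are martingale differences. The inequalities of Markov and Kolmogorov give

$$\mathbb P\{\theta\in D\}\le9\,\mathbb E\sum_{t<T}h_t(\theta)^2 .$$

Hence $\mathbb E\,w(D)\le90R/\gamma$. With probability at least $1/2$ we therefore have $w(D)\le W:=180R/\gamma\le1/4$. On this event, for every arm $i$,

$$\sum_{\theta\in D}w(\theta)\Delta_i(\theta)\overset{(a)}\le W(c_i+\eta)+\sqrt{Wv_i}\overset{(b)}\le\frac{c_i}4+W\Big(\eta+\frac1\gamma\Big)+\frac{\gamma v_i}4\overset{(c)}\le\frac{c_i}2 .$$

Here (a) uses $\Delta_i(\theta)\le c_i+\eta+|\mu_i(\theta)-\bar\mu_i|$ and Cauchy–Schwarz. Step (b) uses $\sqrt{Wv_i}\le W/\gamma+\gamma v_i/4$. Step (c) uses $W(\eta+1/\gamma)\le\bar\delta/4$ and (2).

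Thus on this event the parameters outside $D$ account for at least half of each $c_i$, and they satisfy $L_{t-1}(\theta)\ge1/2$ for $t\le T$. Changing measure,

$$R\ge\sum_\theta w(\theta)\mathbb E_\theta R_n=\mathbb E\sum_{t=1}^n\sum_\theta w(\theta)L_{t-1}(\theta)\Delta_{I_t}(\theta)\ge\frac12\cdot\frac12\cdot\frac12\cdot10R,$$

which is a contradiction. ∎

*Proof of Theorem 2.* The sets $V_t$ are decreasing. By (1) and step 3, every $\theta\in V_{t+1}$ satisfies

$$\sum_{s\le t}\sum_iP_{s,i}\Delta_i(\theta)\le\sum_{s\le t}\big(\delta_s+\gamma_se_s(\theta)\big)\le2\gamma_t\beta.\tag{3}$$

Following the localisation argument of [10], we deduce that $\mu^*$ is nearly constant on $V_{t+1}$. For $\theta,\theta'\in V_{t+1}$ and any $\gamma\ge\gamma_t$,

$$\mu^*(\theta)-\mu^*(\theta')\overset{(a)}\le\frac1t\sum_{s\le t}\sum_iP_{s,i}\big(\Delta_i(\theta)+\mu_i(\theta)-\mu_i(\theta')\big)\overset{(b)}\le\frac{2\gamma\beta}t+2\sqrt{\frac\beta t}\overset{(c)}\le\frac{3\gamma\beta}t+\frac1\gamma .$$

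Here (a) holds because $\mu_i(\theta')\le\mu^*(\theta')$. Step (b) uses (3), Cauchy–Schwarz and the definition of $V_{t+1}$. Step (c) is the inequality of arithmetic and geometric means. So for $\gamma\ge\gamma_{t-1}$, the values of $\mu^*$ on $V_t$ differ by at most $6\gamma\beta/t+1/\gamma$. With $\gamma_0=1$ this also holds for $t=1$.

Let $\Gamma$ be the smallest power of two with $\Gamma\ge18000R\log(en)$ and $\Gamma^3\ge6000nR/\beta$. We claim that the price never exceeds $\Gamma$. Suppose it first reaches $\Gamma$ in round $t_0$. Then $\sum_{s<t_0}\delta_s\le\Gamma\beta/2$. Whenever step 3 tests the price $\Gamma$, Lemma 6 gives

$$\delta(V_t,f_t,\Gamma)\le\frac{10R}n+\frac{4320R\beta}t+\frac{1440R}{\Gamma^2}.$$

The sum of the right side over $t\le n$ is at most $10R+4320R\beta\log(en)+1440nR/\Gamma^2\le\Gamma\beta/2$. No further doubling can therefore occur.

By (3) and Lemma 5, $\mathbb ER_n\le2\Gamma\beta+1$, which is the stated bound. ∎

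## 6 Lower Bounds

We first turn the graph into a system of inference rules. A clique gives a short derivation of a distinguished node. Without a clique, little can be derived from any light set of nodes. We then build a bandit in which applying a rule before establishing its premises carries a hidden cost.

The rule system combines known ideas. Marx [16] used hashing to create gaps in monotone circuit satisfiability, and Karthik et al. [14] used codes to check that a collection of edges forms a clique. Alekhnovich and Razborov [2] amplified gaps by composing a circuit with itself. The connection with precedence constraints goes back to Goldwasser and Motwani [11]; see also [7]. We need a stronger conclusion than a gap, namely a weighted bound on everything that can be derived.

**Parameters.** Let $d=\max\{11,\lceil14/\varepsilon\rceil\}$. Let $a$ be the largest integer with $a+4\le\rho(2a+3d)$. It exists because $\rho<1/2$, and $a\ge-4$. Let $g$ be the smallest power of two with

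$$g\ge\max\{N^{1/k},\ 3(d+1)k^{2d+2}\}.$$

In particular $g\ge2^{24}$. Set

$$q=g^3,\qquad B=g^{a+d},\qquad \tau=B^2,\qquad b=g^a/\tau,\qquad n=B/b=g^{2a+3d}.$$

**The rules.** Assign to each vertex $x$ a distinct polynomial $\phi_x$ of degree less than $k$ over $\mathbb F_q$. A *word* is a sequence of at most $d$ edges of $G$. There are two kinds of nodes, each with a weight $p$.

- Every word $w$ has a *main node* $[w]$ of weight $g^{-|w|}$. The main node of the empty word is the *root*.
- Every word with $|w|<d$ has *inner nodes* $[w;h]$ and $[w;h,c,c']$ for $h,c,c'\in\mathbb F_q$. Each has weight $g^{-|w|-1}$.

For a set $Z$ of nodes, $p(Z)$ is its total weight. A rule has a set of premises and one conclusion. The *axioms* are the rules $\emptyset\to[w]$ with $|w|=d$. For each word with $|w|<d$ we also include:

- **(R1)** $\{[we]\}\to[w;h,\phi_x(h),\phi_y(h)]$, for every $h$ and every ordered pair $(x,y)$ such that $e=\{x,y\}$ is an edge.
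- **(R2)** $\{[w;h,c_i,c_j]:i<j\}\to[w;h]$, for every $h$ and every $(c_1,\dots,c_k)\in\mathbb F_q^k$.
- **(R3)** $\{[w;h]:h\in\mathbb F_q\}\to[w]$.

The conclusion of a rule is never one of its premises, and it weighs at most $g$ times as much as any premise. Let $\operatorname{cl}Z$ be the smallest superset of $Z$ closed under (R1)–(R3). The axioms are not used in forming the closure.

**Lemma 7.** *If $G$ has a $k$-clique, there is a list of at most $g^4$ rules, the last concluding the root, in which every premise is the conclusion of an earlier rule. If $G$ has no $k$-clique, then $p(\operatorname{cl}Z)\le g^{10}p(Z)$ for every $Z$.*

*Proof.* Suppose $x_1,\dots,x_k$ is a clique. Consider the at most $(d+1)k^{2d}$ words made of its edges, in order of decreasing length. For words of length $d$ use the axioms. For a shorter word and each $h$, apply (R1) to the edges of the clique and then (R2) with $c_i=\phi_{x_i}(h)$. Finish the word with (R3). This takes at most $3qk^2$ rules per word, and at most $g^4$ in total.

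Now suppose there is no clique. For $|w|<d$, let $s(w)$ be the number of edges $e$ with $[we]\in\operatorname{cl}Z$, plus the number of inner nodes of $w$ in $Z$. We claim that

$$[w]\in\operatorname{cl}Z\setminus Z\quad\Longrightarrow\quad s(w)\ge g.\tag{4}$$

Suppose instead that $s(w)<g$, and let $U$ be the set of endpoints of those edges. Since $|U|<2g$, the map $x\mapsto\phi_x(h)$ fails to be injective on $U$ for at most $2kg^2$ values of $h$. Fewer than $g$ values of $h$ occur in the inner nodes of $w$ that belong to $Z$. As $2kg^2+g<q$, we can choose $h$ outside both sets.

The node $[w]$ was obtained by (R3), so $[w;h]\in\operatorname{cl}Z$. By the choice of $h$, this node was obtained by (R2) for some $c_1,\dots,c_k$, and each premise of that rule was obtained by (R1). By injectivity, each $c_i$ equals $\phi_{x_i}(h)$ for a unique $x_i\in U$. These vertices are pairwise adjacent, which is a contradiction. This proves (4).

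Let $A_\ell$ and $z_\ell$ be the weights of the main nodes of length $\ell$ in $\operatorname{cl}Z$ and in $Z$. Let $z'_\ell$ be the weight of the inner nodes in $Z$ whose words have length $\ell$. Then $A_d=z_d$, and for $\ell<d$, (4) gives

$$A_\ell\le z_\ell+\sum_{|w|=\ell}s(w)g^{-\ell-1}=z_\ell+z'_\ell+A_{\ell+1}.$$

Iterating shows that $A_\ell$ and $z'_\ell+A_{\ell+1}$ are both at most $p(Z)$. Each word has at most $2q^3$ inner nodes, and none of them lies in the closure when $s(w)=0$. Therefore

$$p(\operatorname{cl}Z)\le(d+1+2dq^3)\,p(Z)\le g^{10}p(Z).\qquad∎$$

**The marked nodes.** We need a random set $M$ of nodes satisfying

$$\mathbb P\{v\in M\}=p(v),\qquad\mathbb P\{u,v\in M\}\le2p(u)p(v)\quad(u\ne v).\tag{5}$$

Universal hashing [18] provides one on a small sample space. Let $Q=g^{d+1}$. There are at most $g^{2kd+10}\le Q^{2k+3}$ nodes, so we can assign them distinct polynomials $\psi_v$ of degree at most $2k+2$ over $\mathbb F_Q$. Fix sets $S_v\subseteq\mathbb F_Q$ of size $p(v)Q$. For uniform $(x,y,z)\in\mathbb F_Q^3$, let

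$$M=\{v:y\psi_v(x)+z\in S_v\}.$$

Given $x$, the node $v$ is marked with probability $p(v)$. The marks of $u$ and $v$ are independent unless $\psi_u(x)=\psi_v(x)$, which has probability at most $g^{-d}\le p(u)$. This proves (5). The root is always marked.

**The bandit.** Let $\Theta=\mathbb F_Q^3\times[\tau]$. A parameter specifies a marked set $M$ and a secret index $J$. For each index $j\in[\tau]$ there is one arm called *guess $j$*, and one *probe* $(r,j)$ for every rule $r$. The means are $\mu=1-\Delta$, where

$$\Delta_{\text{guess }j}=\mathbf 1\{j\ne J\},\qquad
\Delta_{(r,j)}=\begin{cases}1&\text{if $j=J$ and the conclusion of $r$ is in $M$},\\ b+1/B&\text{otherwise, if some premise of $r$ is in $M$},\\ b&\text{in all other cases.}\end{cases}$$

Guess $J$ is the unique optimal arm, and it has mean zero under every parameter with a different index. So the finite-regret condition of [15] holds with margin 1.

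We regard the root as the conclusion of every guess. A pull *exposes* $\theta$ if its index is $J$ and its conclusion is in $M$.

**Lemma 8.** *If $G$ has a $k$-clique, some policy has expected regret at most $650g^{a+4}\log n$ at every parameter and horizon.*

*Proof.* Let $L=\lceil64\log n\rceil$. The policy repeats the following attempt, using fresh samples each time.

1. Go through the rules of Lemma 7 in order. For each rule $r$ and each index $j$, pull $(r,j)$ exactly $L$ times. Stop this sweep as soon as one of these averages is below $1/2$. If none is, end the attempt.
2. If the sweep stopped at index $j$, play guess $j$. End the attempt at the first $s\ge L$ for which the average of its $s$ rewards is below $1/2$.

Consider the first listed rule with a marked conclusion, which exists because the root is marked. Neither it nor any earlier rule has a marked premise. Every probe before the first exposing one therefore has mean $1-b\ge3/4$, while that probe has mean zero.

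There are at most $g^4\tau\le n$ tests, so the sweep stops at exactly this probe with probability at least $1-ne^{-L/32}\ge1-1/n$. A successful sweep costs at most $g^4\tau Lb+L=(g^{a+4}+1)L$, and any sweep costs at most $nL$.

Note that $\sum_{s\ge L}e^{-s/8}\le1/4$. An incorrect guess is therefore played at most $L+1$ times in expectation. The correct guess costs nothing and is abandoned with probability at most $1/4$.

Each attempt thus has expected regret at most $(g^{a+4}+4)L$ and is the last with probability at least $1/2$. The total is at most $10g^{a+4}L\le650g^{a+4}\log n$. ∎

For the other direction we first consider a fixed sequence of $n$ pulls. Let $C(\theta)$ be the sum of the gaps of the pulls strictly before the first one that exposes $\theta$. If no pull exposes $\theta$, all $n$ gaps are included.

**Lemma 9.** *If $G$ has no $k$-clique, then for every sequence of $n$ pulls and uniformly random $\theta$,*

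$$\mathbb E\min\{1,C(\theta)/B\}\ge g^{-12}.$$

*Proof.* Let $U_j(t)$ be the set of conclusions of the pulls with index $j$ up to time $t$. Define

$$H(t)=\frac1\tau\sum_jp(U_j(t)).$$

Since $J$ is uniform and independent of $M$, the probability of exposure by time $t$ is at most $H(t)$. If $H(n)\le1/32$, then $C(\theta)\ge nb=B$ with probability at least $31/32$, and we are done. Otherwise let $T$ be the first time that $H(T)>1/32$. Each pull adds at most $1/\tau$, so $H(T)\le1/16$.

**Step 1: Classifying the pulls.** Process the first $T$ pulls in order. A node $v$ is *open* at time $t$ if fewer than $\tau$ earlier pulls have been charged to it, and $v\in U_j(t-1)$ for at most $\tau/2$ indices $j$.

- Guesses and probes of axioms are *direct*.
- Any other pull with an open premise is *charged* to one such premise.
- The remaining pulls are *free*.

Let $\tau y_v$ be the number of pulls charged to $v$, so that $y_v\le1$, and let $S=\sum_vp(v)y_v$. Let $\tau S_0$ be the total weight of the conclusions of the direct pulls, counted with multiplicity. Define $\tau S_1$ in the same way for all pulls that are not free. A conclusion weighs at most $g$ times any of its premises, so $S_1\le S_0+gS$.

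**Step 2: Bounding the free progress.** Let $Z$ contain the nodes with $y_v=1$, and the nodes that are conclusions of more than $\tau/2$ pulls that are not free. Then $p(Z)\le S+2S_1$.

We show by induction on time that the conclusion of every free pull lies in $\operatorname{cl}Z$. A premise $v$ of a free pull is not open, so either $y_v=1$ or $v$ is the conclusion of more than $\tau/2$ earlier pulls. If some earlier pull concluding $v$ was free, then $v\in\operatorname{cl}Z$ by induction. Otherwise $v\in Z$. All the premises thus lie in the closure, and so does the conclusion.

By Lemma 7,

$$\frac1{32}<H(T)\le p(\operatorname{cl}Z)+S_1\le g^{10}(S+2S_1)+S_1\le4g^{11}(S+S_0).$$

At least one of $S_0$ and $S$ is therefore at least $\lambda:=1/(256g^{11})$.

**Step 3: The case $S_0\ge\lambda$.** A direct pull with conclusion $v$ that does not expose $\theta$ has gap at least $p(v)/B$. For axioms this holds because $b=g^{-d}/B$, and for guesses because the gap is 1. With probability at least $15/16$ there is no exposure by time $T$, and then $C(\theta)\ge\tau S_0/B\ge B\lambda$. This suffices.

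**Step 4: The case $S\ge\lambda$.** For a node with $y_v>0$, let $t_v$ be the time of its last charge, and let

$$\mathcal J_v=\{j:\ v\notin U_j(t_v-1)\ \text{ and }\ p(U_j(T))\le1/4\}.$$

The first condition holds for at least $\tau/2$ indices because $v$ was open at time $t_v$. The second fails for at most $\tau/4$ indices because $H(T)\le1/16$. Hence $|\mathcal J_v|\ge\tau/4$. Define the event

$$E_v=\{J\in\mathcal J_v,\ \ v\in M,\ \ M\cap U_J(T)\subseteq\{v\}\}.$$

By (5) and a union bound, $\mathbb P\{E_v\}\ge\frac14\,p(v)\,(1-2\cdot\frac14)=p(v)/8$.

On $E_v$, an exposing pull up to time $T$ must have index $J$ and conclusion $v$. There is none before $t_v$, by the definition of $\mathcal J_v$. The pull at time $t_v$ is not one either, since $v$ is among its premises. So every pull charged to $v$ contributes at least $1/B$ to $C(\theta)$, for a total of at least $By_v$. Each pull is charged at most once, and hence

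$$\frac{C(\theta)}B\ge Y:=\frac\lambda S\sum_{v:\,y_v>0}y_v\mathbf 1\{E_v\}.$$

We have $\mathbb EY\ge\lambda/8$, and (5) gives $\mathbb EY^2\le\lambda+2\lambda^2\le3\lambda$. Since $\min\{1,Y\}\ge Y/12-Y^2/576$,

$$\mathbb E\min\{1,C(\theta)/B\}\ge\frac\lambda{96}-\frac\lambda{192}=\frac\lambda{192}\ge g^{-12}.\qquad∎$$

*Proof of Theorem 3.* Write $u=2a+3d$, so that $n=g^u$ and $u\ge2d$. Part 1 follows from Lemma 8 because $a+4\le\rho u$.

For part 2, fix a policy. Let $\mathbb E_0$ refer to the reference bandit in which every probe has mean $1-b$ and every guess has mean zero. The law of the pulls in this bandit does not depend on $\theta$, so Lemma 9 gives

$$\frac1m\sum_\theta\mathbb E_0\min\{1,C(\theta)/B\}\ge g^{-12}.\tag{6}$$

Now fix $\theta$, and halt the policy as soon as it selects an exposing arm, before it sees that reward. The halted history determines $C(\theta)$. On a non-exposing arm, the means under $\theta$ and under the reference differ by either 0 or $1/B$. In the second case the gap is at least $1/B$.

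Put $x_\theta=\mathbb E_\theta R_n/B$. By the chain rule, the laws of the halted history satisfy

$$\operatorname{KL}(\mathbb P_\theta,\mathbb P_0)\le\frac{\mathbb E_\theta C(\theta)}{2B}\le\frac{x_\theta}2 .$$

Pinsker's inequality gives $\mathbb E_0\min\{1,C(\theta)/B\}\le x_\theta+\sqrt{x_\theta}/2$. Let $\bar x$ be the average of the $x_\theta$. By (6) and Jensen's inequality, $g^{-12}\le\bar x+\sqrt{\bar x}/2$, and so $\bar x\ge g^{-25}$. The average regret is therefore at least $g^{a+d-25}$.

The maximality of $a$ gives $a>\rho u-5$, and the choice of $d$ gives $\varepsilon u\ge28$. Hence

$$a+d-25=\frac{u+a}3-25\ge\frac{(1+\rho)u}3-27\ge\Big(\frac{1+\rho}3-\varepsilon\Big)u,$$

which proves part 2.

It remains to check the size. We have $m=g^{2a+5d+3}\le n^2$. The number of rules is at most $(d+1)N^{2d}(N^2q+q^{k+1}+1)\le g^{2kd+3k+4}$, so $K\le n^{3k}$. The table can be written in time $n^{O(k)}$. Since $g\le6(d+1)k^{2d+2}N^{1/k}$, and $d$ and $u$ depend only on $\rho$ and $\varepsilon$, this time is $F(k)N^{O(1)}$. ∎

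*Proof of Corollary 4.* Sufficiency in part 1 is Theorem 2. Suppose an efficient algorithm achieves $\tilde O(n^\alpha)$ with $\alpha<(1+\rho)/3$. Apply Theorem 3 with $\varepsilon<(1+\rho)/3-\alpha$.

If $G$ has a clique, the algorithm's average regret is $\tilde O(n^\alpha)$. Otherwise it is at least $n^{(1+\rho)/3-\varepsilon}$. Since $m\le n^2$, these bounds differ by more than 2 once $n$ exceeds a constant $n_0$. As $R_n\in[0,n]$, we can estimate the average regret to within 1, with probability at least $3/4$, from $O(n^2)$ simulations with uniformly random $\theta$. The required digits of the Gaussian rewards can be sampled with negligible error. This decides $k$-Clique in randomised time $F(k)N^{O(1)}$. If $n\le n_0$, then $N\le n_0^k$ and exhaustive search suffices.

For part 2, apply Theorem 3 with both of its parameters equal to $\varepsilon/2$. A clique implies $\Phi\le650n^{\varepsilon/2}\log n$, and the absence of a clique implies $\Phi\ge n^{2\varepsilon/3}$. So $\Phi$ would decide $k$-Clique in the same way. ∎

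## 7 Conclusion

For explicit finite classes, the optimal polynomial-time regret exponent is $\max\{\rho,(1+\rho)/3\}$ under the clique assumption. Efficiency costs only logarithmic factors when the minimax regret is at least $\sqrt n$. Its cost is greatest on the problems where the structure helps most.

Several questions remain. Our hard instances have $n^{O(k)}$ arms, and a smaller exponent may be possible when $K$ is bounded by a fixed power of $n$. We also do not know whether the same lower bound follows from $\mathrm{NP}\not\subseteq\mathrm{BPP}$ alone. Finally, Theorem 2 concerns the minimax regret, and we have not determined the corresponding trade-off when each parameter has its own regret target.
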